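# A Sharp Local Dominance Threshold for Blind Separation of Non-Negative Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex analysis of mixtures of non-negative sources (CAMNS) separates $N$ sources perfectly when each source has a sample at which all the others vanish. This paper asks how much dominance is needed when each source merely exceeds the sum of the others, at some sample, by a factor $\kappa$. We consider noiseless mixtures of $N\ge4$ sources through a full column rank matrix with unit row sums, with no assumption on conditioning. The answer is a threshold at $\kappa=N-1$. At and above it, the minimax error per column of the mixing matrix is of order $1/\kappa$. Below it, this error is at least $1-2/N$, even for positive mixing matrices, while the zero estimate has error one. Above the threshold, the minimax error per source is of order $1/(\kappa-N+2)$. For $\kappa>N-1$, a parameter-free linear programming method attains the mixing matrix rate, and it attains the source rate for $\kappa\ge N$. The same method has error $O(1/\kappa)$ for every $\kappa>1$, uniformly in $N$, if the total relative leakage of each source into the dominant samples of the others is at most one half.

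**Index Terms**—Blind separation, Non-negative sources, Local dominance, Minimax error, Linear program, Simplex geometry

## I. INTRODUCTION

Non-negative blind source separation (nBSS) can be carried out without statistical independence if the sources are *locally dominant*, meaning that each is alone at some sample. Chan, Ma, Chi and Wang [1] showed that the sources are then the extreme points of a polyhedral set built from the observations, and found them with at most $2(N-1)$ linear programs (LPs). Real images rarely meet the assumption exactly. To describe their experiments, the authors of [1] introduced the *local dominance proximity factor* (LDPF)

$$\kappa_i=\max_n \frac{s_i[n]}{\sum_{j\ne i}s_j[n]},$$

and reported good separation at finite values of it. No guarantee in terms of the LDPF was given. It is natural to ask how large the LDPF must be for any method to succeed, and whether the answer depends on the number of sources.

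One class of related results concerns near-separable non-negative matrix factorization. It includes LP methods [2]–[4], successive projection and its preconditioned versions [5], [6], and a one-class support vector machine [7]. Another class replaces pure samples by geometric conditions under which volume minimization succeeds [8], [9]. These guarantees rely on a sum-to-one constraint on the samples, on a conditioning parameter, or on both. Approximate dominance has also been studied for random topic models [10].

The model of [1] is normalized differently. The rows of the mixing matrix sum to one, while the samples have arbitrary brightness. Dividing each observed sample by the sum of its entries multiplies each source by a column sum of the mixing matrix, and this can change the LDPF by an unbounded factor. The results above therefore do not settle the question.

In this paper we determine the minimax errors in this model, up to absolute constants, for $N\ge4$ and all $\kappa>1$. The mixing matrix undergoes an all-or-nothing transition: its error is at most $39/N$ at $\kappa=N-1$, and at least $1-2/N$ for every smaller $\kappa$. The upper bounds come from writing the all-one vector as a non-negative combination of observed samples. The lower bound below the threshold comes from a construction that turns any ambiguous problem with $N-2$ sources into one with LDPFs arbitrarily close to $N-1$.

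The closest match to our main LP lies outside signal processing. Its optimal value is one plus the Minkowski asymmetry of the CAMNS polyhedral set, by a duality studied by Matsumoto and Kimura [11]. Bodies of nearly maximal asymmetry are known to be close to a simplex; see [12], [13] for recent estimates. Separation requires more, namely that the computed simplex agree with the unknown source simplex, and this is what we prove. Our proofs do not use [11]–[13].

Section II states the problem, and Section III collects two facts on stochastic matrices. Section IV develops the separation criterion, and Section V fulfils it by linear programming. Section VI establishes the threshold. The longer proofs are in the Appendix.

## II. PROBLEM STATEMENT AND ASSUMPTIONS

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf 1,\ \mathbf e_i$ | All-one vector, $i$th unit vector |
| $\succeq$ | Componentwise inequality |
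| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_1$ | Euclidean and $\ell_1$ norms of a vector |
| $\lvert\mathbf V\rvert$ | Sum of the absolute values of all entries of $\mathbf V$ |
| $\Vert\mathbf V\Vert_\infty$ | Largest absolute row sum of $\mathbf V$ |
| $\operatorname{osc}(\mathbf z)$ | $\max_i z_i-\min_i z_i$ |
| $\boldsymbol\Pi$ | A permutation matrix |

The signal model is

$$\mathbf x[n]=\mathbf A\mathbf s[n],\qquad n=1,\dots,L,$$

with $\mathbf A\in\mathbb R^{M\times N}$ and $N\ge2$. We write $\mathbf s_j\in\mathbb R^L$ for the $j$th source and $\mathbf x_i\in\mathbb R^L$ for the $i$th observation. Samples with $\mathbf x[n]=\mathbf 0$ are discarded. For a number $\kappa\in(1,\infty]$, we assume the following.

- **(A1)** Every $\mathbf s_j$ is non-negative.
- **(A2)** Every source has LDPF at least $\kappa$. That is, for each $j$ there is an unknown index $\ell_j$ with $s_j[\ell_j]>0$ and $\sum_{i\ne j}s_i[\ell_j]\le s_j[\ell_j]/\kappa$.
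- **(A3)** $\mathbf A\mathbf 1=\mathbf 1$.
- **(A4)** $\mathbf A$ has full column rank.

For $\kappa=\infty$ these are the assumptions of [1]. The entries of $\mathbf A$ may have either sign.

Define $\mathbf W$ by $w_{ij}=s_i[\ell_j]/s_j[\ell_j]$ for $i\ne j$, and $w_{jj}=0$. Its column sums are at most $1/\kappa<1$. Hence $\mathbf I+\mathbf W$ is invertible and the sources are linearly independent. Two parameters will appear throughout:

$$r=\max_i\sum_j w_{ij}\le\frac{N-1}{\kappa},\qquad t=\frac{N}{\kappa+1}. \tag{1}$$

We call $r$ the *leakage*. It measures how much a single source contaminates the dominant samples of all the others. If $\kappa>N-1$, then $r<1$ and $t<1$.

The polyhedral set of CAMNS is

$$\mathcal S=\operatorname{aff}\{\mathbf x_1,\dots,\mathbf x_M\}\cap\mathbb R_+^L=\operatorname{aff}\{\mathbf s_1,\dots,\mathbf s_N\}\cap\mathbb R_+^L,$$

where the second equality follows from (A3) and (A4) [1, Lemma 1].

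An estimator returns $\hat{\mathbf A}\in\mathbb R^{M\times N}$ with columns in the span of the $\mathbf x[n]$, and signals $\hat{\mathbf s}_1,\dots,\hat{\mathbf s}_N$ in the span of the $\mathbf x_i$. There are then unique $N\times N$ matrices $\mathbf B$ and $\boldsymbol\Theta$ such that

$$\hat{\mathbf A}=\mathbf A\mathbf B,\qquad \hat{\mathbf s}_k=\sum_j\theta_{kj}\mathbf s_j. \tag{2}$$

Perfect separation means that these are permutation matrices. Let

$$d(\mathbf V)=\frac1N\min_{\boldsymbol\Pi}\lvert\mathbf V-\boldsymbol\Pi\rvert .$$

The *mixing error* is $d(\mathbf B)$ and the *source error* is $d(\boldsymbol\Theta)$. Both are averages over the $N$ components, and both count errors of scale. The zero estimate has error one.

The minimax risks $R_A(N,\kappa)$ and $R_s(N,\kappa)$ are the infima, over possibly randomized estimators that know $N$ and $\kappa$, of the worst expected mixing error and source error. The worst case is over all $M$, $L$ and all models satisfying (A1)–(A4).

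## III. SOME BASIC FACTS ON STOCHASTIC MATRICES

A square matrix is *stochastic* if it is non-negative with unit row sums. For such a matrix,

$$\lvert\mathbf V-\boldsymbol\Pi\rvert=2\big(N-\operatorname{tr}(\boldsymbol\Pi^T\mathbf V)\big). \tag{3}$$

**Lemma 1.** *If $\mathbf V$ is stochastic and $\sum_k\max_i v_{ik}\ge N-\tau$, then $\lvert\mathbf V-\boldsymbol\Pi\rvert\le3\tau$ for some $\boldsymbol\Pi$.*

**Lemma 2.** *If $\mathbf V$ is stochastic and $\operatorname{tr}\mathbf V\ge N-\tau$ with $\tau<1$, then $\mathbf V$ is invertible, and*

$$\Vert\mathbf V^{-T}\mathbf v\Vert_1\le\frac{\Vert\mathbf v\Vert_1}{1-\tau}\qquad\text{whenever }\mathbf 1^T\mathbf v=0.$$

The proofs are given in Appendices A and B.

## IV. NEW NBSS CRITERION UNDER APPROXIMATE DOMINANCE

By (A3) and (A4), a combination of observed samples equals $\mathbf 1$ exactly when the same combination of source samples equals $\mathbf 1$. This motivates two definitions.

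- An $N\times N$ matrix $\mathbf B$ is a *resolution* if its columns are non-negative combinations of the $\mathbf s[n]$ and $\mathbf B\mathbf 1=\mathbf 1$.
- An $N\times N$ matrix $\boldsymbol\Theta$ is *admissible* if $\boldsymbol\Theta\mathbf 1=\mathbf 1$ and $\boldsymbol\Theta\mathbf s[n]\succeq\mathbf 0$ for all $n$. Equivalently, the signals in (2) lie in $\mathcal S$.

Every resolution is stochastic, and so is the product $\boldsymbol\Theta\mathbf B$ of an admissible matrix and a resolution. The trace of this product is observable. Indeed, if the $k$th column of $\hat{\mathbf A}$ is $\sum_n\lambda_{kn}\mathbf x[n]$, then

$$\operatorname{tr}(\boldsymbol\Theta\mathbf B)=\sum_{k,n}\lambda_{kn}\hat s_k[n].$$

We first show that the true sources achieve a large trace.

**Lemma 3.** *Under (A1)–(A4) and $r\le1$, there is a resolution $\mathbf P$, whose $j$th column is a multiple of $\mathbf s[\ell_j]$, with $\operatorname{tr}\mathbf P\ge N-t$. If $r<1$, then $\mathbf P$ is invertible and $\Vert\mathbf P^{-1}\Vert_\infty\le(1-r)^{-2}$.*

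The proof is given in Appendix C. The next lemma is the key step. It shows that every pair with a large trace is tied to the true sources.

**Lemma 4.** *Let $\mathbf P$ and $\mathbf B$ be resolutions, and let $\boldsymbol\Theta$ be admissible. If $\operatorname{tr}\mathbf P\ge N-t$ and $\operatorname{tr}(\boldsymbol\Theta\mathbf B)\ge N-t$, then*

$$\operatorname{tr}(\boldsymbol\Theta\mathbf P\mathbf B)\ge N-13t.$$

The proof is given in Appendix D. The difficulty is that the entries of $\boldsymbol\Theta$ can be arbitrarily large near the threshold. We show that the large part has low rank and bounded eigenvalues, so it contributes little to the trace.

**Theorem 1. (nBSS criterion)** *Assume (A1)–(A4) and $r\le1$. Let $\boldsymbol\Theta$ be admissible and $\mathbf B$ a resolution, with $\operatorname{tr}(\boldsymbol\Theta\mathbf B)\ge N-t$. Then*

$$d(\mathbf B)\le\frac{39}{\kappa+1}. \tag{4}$$

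*Moreover,*

$$d(\boldsymbol\Theta)\le\frac{41}{(\kappa+1)(1-r)^2}\quad\text{if }r<1,\qquad d(\boldsymbol\Theta)\le\frac{41}{\kappa-N+1}\quad\text{if }\kappa>N-1. \tag{5}$$

*Proof:* Take $\mathbf P$ from Lemma 3, and let $\mathbf U=\boldsymbol\Theta\mathbf P$. Both $\mathbf U$ and $\mathbf B$ are stochastic. Hence $\operatorname{tr}(\mathbf U\mathbf B)=\sum_{k,i}u_{ki}b_{ik}$ is at most $\sum_k\max_i b_{ik}$, and also at most $\sum_i\max_k u_{ki}$. By Lemmas 4 and 1, each of $\mathbf B$ and $\mathbf U$ is within $39t$ of a permutation matrix. This proves (4).

Let $\boldsymbol\Pi$ be the permutation obtained for $\mathbf U$. For $r<1$,

$$\boldsymbol\Theta-\boldsymbol\Pi=(\mathbf U-\boldsymbol\Pi\mathbf P)\mathbf P^{-1},\qquad \lvert\mathbf U-\boldsymbol\Pi\mathbf P\rvert\le39t+\lvert\mathbf I-\mathbf P\rvert\le41t.$$

Lemma 3 now gives the first bound in (5). The rows of $\mathbf U-\boldsymbol\Pi\mathbf P$ sum to zero, so for $t<1$ Lemma 2 gives $\lvert\boldsymbol\Theta-\boldsymbol\Pi\rvert\le41t/(1-t)$. This is the second bound. ∎

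## V. LINEAR PROGRAMMING METHODS

For non-negative weights $\omega_n$, consider the LP

$$\max_{\boldsymbol\lambda\succeq\mathbf 0}\ \sum_{n=1}^L\lambda_n\omega_n\qquad\text{s.t.}\quad\sum_{n=1}^L\lambda_n\mathbf x[n]=\mathbf 1. \tag{6}$$

It is feasible when $r\le1$, by Lemma 3. Its feasible set is bounded, since $\lambda_n\mathbf s[n]\preceq\mathbf 1$ for every $n$. The constraints have rank $N$, so a basic optimal solution vanishes outside some $N$ indices $n_1,\dots,n_N$. We set

$$\hat{\mathbf A}=\big[\lambda_{n_1}\mathbf x[n_1],\dots,\lambda_{n_N}\mathbf x[n_N]\big]. \tag{7}$$

The corresponding $\mathbf B$ is a resolution. It remains to choose the weights.

### A. A Method Free of Conditioning

Although the trace criterion is bilinear, it can be maximized globally. The best source estimate for a given sample can be computed in advance, as in Table I.

**TABLE I. A summary of the trace maximization method.**

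| Step | Operation |
|---|---|
| Given | The observations $\mathbf x_1,\dots,\mathbf x_M$. |
| Step 1 | For each $n$, solve the LP $h_n=\max_{\mathbf z\in\mathcal S}z[n]$, and keep a maximizer $\mathbf z^{(n)}$. |
| Step 2 | Find a basic optimal solution of (6) with $\omega_n=h_n$. |
| Step 3 | Output $\hat{\mathbf A}$ from (7), and $\hat{\mathbf s}_k=\mathbf z^{(n_k)}$ for $k=1,\dots,N$. |

**Theorem 2.** *Assume (A1)–(A4) and $r<1$, which holds whenever $\kappa>N-1$. Then the method in Table I is well defined, and its output satisfies (4) and (5). It solves $L+1$ LPs and uses neither $\kappa$ nor $r$.*

*Proof:* Let $\sum_j\theta_j\mathbf s_j\in\mathcal S$. Then $\mathbf P^T\boldsymbol\theta$ is a probability vector. Since $\mathbf P$ is invertible, $\mathcal S$ is bounded and each $h_n$ is finite.

The sources lie in $\mathcal S$, so $h_{\ell_j}\ge s_j[\ell_j]$. The feasible point of (6) that defines $\mathbf P$ therefore has value at least $\operatorname{tr}\mathbf P\ge N-t$. The output has an admissible $\boldsymbol\Theta$, and $\operatorname{tr}(\boldsymbol\Theta\mathbf B)=\sum_k\lambda_{n_k}h_{n_k}$ is the optimal value of (6). Theorem 1 applies. ∎

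Theorem 2 is not restricted to large $\kappa$. If $r\le1/2$, both errors are at most $164/(\kappa+1)$, whatever the number of sources. A constant LDPF thus suffices for a prescribed accuracy, provided the leakage is not concentrated in a few sources.

### B. A Single Linear Program

Step 1 can be omitted if a dependence on conditioning is acceptable. Take $\omega_n=\Vert\mathbf x[n]\Vert$. Let $\varrho<1$ be the largest cosine between two distinct columns $\mathbf a_i$ of $\mathbf A$, and let

$$\chi=\frac{\max_i\Vert\mathbf a_i\Vert}{(1-\varrho)\min_i\Vert\mathbf a_i\Vert}.$$

**Proposition 1.** *Assume (A1)–(A4) and $r\le1$. With $\omega_n=\Vert\mathbf x[n]\Vert$, the estimate (7) satisfies $d(\mathbf B)\le12\chi/(\kappa+1)$. In particular, for $\kappa=\infty$ it equals $\mathbf A$ up to the order of the columns.*

The proof is given in Appendix E. Under exact local dominance, one LP with $N$ independent equality constraints therefore replaces the sequence of LPs in [1]. The single LPs of [3], [4] have $L^2$ variables. Proposition 1 is best viewed as a linear counterpart of the quadratic program in [7], which also uses the strict triangle inequality to single out pure samples.

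## VI. THE THRESHOLD

The constraints at the $N$ dominant samples confine $\mathcal S$ to a polyhedron around the source simplex. For $r<1$ this polyhedron is itself a simplex. If one source leaks enough into all the other dominant samples, its sides can flare outward, leaving room for a second source simplex. The following result shows how arbitrary that second simplex can be.

**Proposition 2.** *Let $N\ge4$ and $1<\kappa<N-1$. Let $\mathbf z_1,\dots,\mathbf z_{N-2}\in\mathbb R_+^{L_0}$. Let $\mathbf R$ be invertible with $\mathbf R\mathbf 1=\mathbf 1$, and suppose that every $\mathbf z_i'=\sum_jR_{ij}\mathbf z_j$ is non-negative. Then there are two models, $(\mathbf A,\mathbf s_j)$ and $(\mathbf A',\mathbf s_j')$, with $M=N$ and $L=L_0+2N$, such that:*

1. *Both satisfy (A1)–(A4), both mixing matrices are entrywise positive, and the observations are identical.*
2. *For $i\le N-2$, the first $L_0$ samples of $\mathbf s_i$ and $\mathbf s_i'$ are $\mathbf z_i$ and $\mathbf z_i'$. The last $2N$ samples of all sources can be made arbitrarily small.*
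3. *If $\mathbf A\mathbf b=\mathbf A'\mathbf b'$, then $\bar{\mathbf b}'=\mathbf R\bar{\mathbf b}+c\mathbf 1$ for some scalar $c$, where the bar keeps the first $N-2$ entries.*

The proof is given in Appendix F. Below the threshold, any ambiguity among $N-2$ sources survives the addition of two sources and $2N$ faint samples that enforce (A2). The leakage in this construction can be made arbitrarily close to one, so the condition $r\le1$ in Theorem 1 is also sharp.

**Theorem 3. (Minimax errors)** *Let $N\ge4$ and $1<\kappa<\infty$, and put $\Delta=\kappa-N+1$. For the mixing matrix,*

$$\frac1{2\kappa+1}\le R_A\le\frac{39}{\kappa+1}\quad\text{if }\kappa\ge N-1,\qquad 1-\frac2N\le R_A\le1\quad\text{if }\kappa<N-1. \tag{8}$$

*For the sources,*

$$\frac1{1+2\Delta}\le R_s\le\min\Big\{1,\frac{41}{\Delta}\Big\}\quad\text{if }\kappa>N-1,\qquad R_s=1\quad\text{if }\kappa\le N-1. \tag{9}$$

*The bound $1-2/N$ holds even if the mixing matrix is known to be positive.*

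*Proof:* The lower bounds are proved in Appendix G. The upper bounds equal to one are attained by the zero estimate. For $\kappa>N-1$, the others follow from Theorem 2.

For $\kappa=N-1$ we have $r\le1$. Choose any model $(\mathbf A',\mathbf s_j')$ that satisfies (A1)–(A4) and reproduces the observations. Let $\mathbf P'$ be its matrix from Lemma 3, and output $\hat{\mathbf A}=\mathbf A'\mathbf P'$. Write $\mathbf s'[n]=\boldsymbol\Theta\mathbf s[n]$, so that $\mathbf A'\boldsymbol\Theta=\mathbf A$. By (A1), (A3) and (A4), $\boldsymbol\Theta$ is admissible. Also $\mathbf B=\boldsymbol\Theta^{-1}\mathbf P'$ is a resolution, and $\operatorname{tr}(\boldsymbol\Theta\mathbf B)=\operatorname{tr}\mathbf P'\ge N-t$. Hence (4) applies. ∎

Some remarks are in order.

1) The jump in (8) is not caused by counting errors of scale. Suppose that each estimated column may be optimally rescaled before its error is measured. For $N\ge6$ and $\kappa<N-1$, the risk is still at least $(N-4)/(16N)$; see Appendix G.

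2) The models in Proposition 2 contain a source that is nearly an average of the others. There is therefore no conflict with guarantees that assume good conditioning.

3) The smallest LDPFs reported in [1] are $6.172$ for three face images and $2.080$ for four ghost images. The first is above $N-1$ and the second is below it. Our constants are too large to certify the accuracy observed in either experiment.

## VII. CONCLUSION

We have determined how much local dominance is needed in the noiseless CAMNS model. For $N\ge4$, the worst-case mixing error is of order $1/\kappa$ when $\kappa\ge N-1$, and of order one otherwise. The source error is of order $1/(\kappa-N+2)$ above the threshold. The condition behind the threshold is that the leakage be at most one. When the leakage is bounded away from one, linear programming gives errors that depend on neither $N$ nor the conditioning.

The constants have not been optimized, and they exhibit the jump in (8) only for $N>41$. The estimator used at the single value $\kappa=N-1$ is not claimed to be efficient. Future work should consider additive noise, and whether the guarantee of Theorem 2 can be obtained with a number of LPs independent of $L$.

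## APPENDIX

### A. Proof of Lemma 1

In each column, mark one largest entry. Let $m$ be the number of rows with no mark. The marked entries of any row sum to at most one, so $N-\tau\le N-m$, and thus $m\le\tau$.

In each marked row, keep only the largest marked entry. Exactly $m$ marked entries are removed. Each is at most $1/2$, because its row contains another entry at least as large. The remaining entries lie in distinct rows and columns, and their sum is at least $N-\tau-m/2\ge N-3\tau/2$. Complete their positions to a permutation and apply (3).

### B. Proof of Lemma 2

Let $\mathbf z$ be non-constant, with its maximum at $i$ and its minimum at $j$. Then

$$(\mathbf V\mathbf z)_i\ge z_i-(1-v_{ii})\operatorname{osc}(\mathbf z),\qquad(\mathbf V\mathbf z)_j\le z_j+(1-v_{jj})\operatorname{osc}(\mathbf z).$$

Subtracting gives

$$\operatorname{osc}(\mathbf V\mathbf z)\ge(v_{ii}+v_{jj}-1)\operatorname{osc}(\mathbf z)\ge(1-\tau)\operatorname{osc}(\mathbf z). \tag{10}$$

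Together with $\mathbf V\mathbf 1=\mathbf 1$, this shows that $\mathbf V$ is invertible. If $\mathbf 1^T\mathbf v=0$ and $\mathbf z\in[-1,1]^N$, then

$$\mathbf v^T\mathbf V^{-1}\mathbf z\le\tfrac12\Vert\mathbf v\Vert_1\operatorname{osc}(\mathbf V^{-1}\mathbf z)\le\frac{\Vert\mathbf v\Vert_1}{1-\tau}.$$

Maximizing over $\mathbf z$ completes the proof.

### C. Proof of Lemma 3

The map $\boldsymbol\gamma\mapsto\mathbf 1-\mathbf W\boldsymbol\gamma$ sends $[0,1]^N$ into $[1-r,1]^N\subset[0,1]^N$. By Brouwer's theorem it has a fixed point $\boldsymbol\gamma\in[1-r,1]^N$.

Let $\mathbf P=(\mathbf I+\mathbf W)\operatorname{diag}(\boldsymbol\gamma)$. Its $j$th column is $\gamma_j\mathbf s[\ell_j]/s_j[\ell_j]$, and $\mathbf P\mathbf 1=\mathbf 1$. Summing all entries gives

$$N\le(1+1/\kappa)\sum_j\gamma_j=(1+1/\kappa)\operatorname{tr}\mathbf P,$$

which is $\operatorname{tr}\mathbf P\ge N-t$. If $r<1$, both $\operatorname{diag}(\boldsymbol\gamma)^{-1}$ and $(\mathbf I+\mathbf W)^{-1}$ have norm $\Vert\cdot\Vert_\infty$ at most $1/(1-r)$.

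### D. Proof of Lemma 4

Let $t_i=1-p_{ii}$, so that $t_i\ge0$ and $\sum_it_i\le t$. Let $\mathcal J=\{i:t_i>1/4\}$. Form $\mathbf P_0$ from $\mathbf P$ by replacing row $i$ with $\mathbf e_i^T$ for every $i\in\mathcal J$.

The matrix $\mathbf P_0$ is stochastic, with diagonal entries at least $3/4$. Thus $\Vert\mathbf I-\mathbf P_0\Vert_\infty\le1/2$, and $\Vert\mathbf P_0^{-1}\Vert_\infty\le2$. The first inequality in (10) also gives

$$\operatorname{osc}(\mathbf P_0^{-1}\mathbf z)\le2\operatorname{osc}(\mathbf z). \tag{11}$$

Put $\mathbf U=\boldsymbol\Theta\mathbf P$, which is stochastic, and define

$$\mathbf E=\boldsymbol\Theta\mathbf B-\mathbf U\mathbf P_0^{-1}\mathbf B=\boldsymbol\Theta(\mathbf P_0-\mathbf P)\mathbf P_0^{-1}\mathbf B.$$

The first expression gives $\Vert\mathbf E\Vert_\infty\le1+2=3$, because $\boldsymbol\Theta\mathbf B$, $\mathbf U$ and $\mathbf B$ are stochastic. The second shows that the rank of $\mathbf E$ is at most the cardinality $\#\mathcal J$. Hence $\mathbf E$ has at most $\#\mathcal J$ non-zero eigenvalues, counted with algebraic multiplicity, and each has modulus at most three. It follows that

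$$\operatorname{tr}\mathbf E\le3\,\#\mathcal J\le12\sum_{i\in\mathcal J}t_i. \tag{12}$$

Next let $\mathbf Y=\mathbf P_0^{-1}\mathbf B\mathbf U$. The entries of $\mathbf B\mathbf U$ lie in $[0,1]$, so by (11) every column of $\mathbf Y$ has oscillation at most two. Therefore

$$\operatorname{tr}(\mathbf U\mathbf P_0^{-1}\mathbf B)-\operatorname{tr}(\mathbf U\mathbf B)=\operatorname{tr}\big((\mathbf I-\mathbf P_0)\mathbf Y\big)=\sum_{i\notin\mathcal J}\sum_{j\ne i}p_{ij}(y_{ii}-y_{ji})\le2\sum_{i\notin\mathcal J}t_i. \tag{13}$$

Adding (12) and (13) gives $\operatorname{tr}(\boldsymbol\Theta\mathbf B)-\operatorname{tr}(\mathbf U\mathbf B)\le12t$. The lemma follows from $\operatorname{tr}(\boldsymbol\Theta\mathbf B)\ge N-t$.

### E. Proof of Proposition 1

For $\mathbf z\succeq\mathbf 0$, define $D(\mathbf z)=\sum_iz_i\Vert\mathbf a_i\Vert-\Vert\mathbf A\mathbf z\Vert$. Let $\mathbf b_k$ and $\mathbf p_k$ be the columns of $\mathbf B$ and $\mathbf P$. Since $\mathbf B\mathbf 1=\mathbf 1$, the optimal value of (6) equals $\sum_i\Vert\mathbf a_i\Vert-\sum_kD(\mathbf b_k)$. The feasible point that defines $\mathbf P$ has the analogous value. By optimality and the triangle inequality,

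$$\sum_kD(\mathbf b_k)\le\sum_kD(\mathbf p_k)\le2\sum_k\sum_{i\ne k}p_{ik}\Vert\mathbf a_i\Vert\le2t\max_i\Vert\mathbf a_i\Vert. \tag{14}$$

For $\mathbf z\ne\mathbf 0$, let $q_i=z_i\Vert\mathbf a_i\Vert$ and $q=\sum_iq_i$. Then

$$D(\mathbf z)=\frac{q^2-\Vert\mathbf A\mathbf z\Vert^2}{q+\Vert\mathbf A\mathbf z\Vert}\ge\frac{1-\varrho}{2q}\sum_iq_i(q-q_i)\ge\frac{1-\varrho}{2}\big(q-\max_iq_i\big).$$

Also $q-\max_iq_i\ge(\mathbf 1^T\mathbf z-\max_iz_i)\min_i\Vert\mathbf a_i\Vert$. Summing over the columns of $\mathbf B$ and using (14) gives $N-\sum_k\max_ib_{ik}\le4\chi t$. Lemma 1 completes the proof.

### F. Proof of Proposition 2

We construct two simplices in the $(N-1)$-dimensional affine space

$$\mathcal E=\{(\mathbf p,\xi,\xi')\in\mathbb R^{N-2}\times\mathbb R^2:\mathbf 1^T\mathbf p=1\},$$

and realize the samples as affine functions on $\mathcal E$.

*Step 1: two flat simplices.* Let $\mathbf o=(\mathbf 1/(N-2),0,0)$ and $\eta\in(0,1)$. For $i\le N-2$, put

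$$\mathbf v_i=(\mathbf e_i,1,0),\qquad\mathbf v_i'=(\mathbf R^T\mathbf e_i,0,1).$$

Put $\mathbf v_{N-1}=\mathbf v_{N-1}'=\mathbf o$, and

$$\mathbf v_N=\frac1{N-1}\sum_{i<N}\mathbf v_i+(\mathbf 0,0,\eta),\qquad\mathbf v_N'=\frac1{N-1}\sum_{i<N}\mathbf v_i'+(\mathbf 0,\eta,0).$$

The points $\mathbf v_1,\dots,\mathbf v_{N-1}$ form an affine basis of the hyperplane $\xi'=0$. Let $\beta_j(\mathbf p,\xi)$ be their barycentric coordinates, which do not depend on $\eta$.

*Step 2: dominant samples.* Choose $w$ with $1/(N-1)<w<1/\kappa$. Define

$$f_j=\beta_j+\Big(w-\frac1{N-1}\Big)\frac{\xi'}{\eta}\quad(j<N),\qquad f_N=\frac{\xi'}{\eta}.$$

Then $f_j(\mathbf v_j)=1$ for all $j$, and $f_j(\mathbf v_N)=w$ for $j<N$. All other values $f_j(\mathbf v_i)$ are zero. In particular, $f_j(\mathbf v_{N-1}')\ge0$.

At every other primed vertex, $\xi'\ge(N-2)/(N-1)$, and $\beta_j$ is bounded uniformly in $\eta$. So every $f_j$ is positive there when $\eta$ is small. Define $f_j'$ in the same way, with the two simplices exchanged. Fix $\eta$ so that all $f_j$ and $f_j'$ are non-negative at all vertices of both simplices.

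Let $g_j=f_j+\zeta$ and $g_j'=f_j'+\zeta$, with $\zeta>0$. These functions are positive at all vertices. Since $\kappa w<1$, a small $\zeta$ gives

$$g_j(\mathbf v_j)>\kappa\sum_{i\ne j}g_j(\mathbf v_i),\qquad g_j'(\mathbf v_j')>\kappa\sum_{i\ne j}g_j'(\mathbf v_i'). \tag{15}$$

*Step 3: overlap.* Replace $\mathbf v_{N-1}$ by $\mathbf o+\sigma(\mathbf o-\mathbf m)$, where $\sigma>0$ and $\mathbf m$ is the centroid of the other $N-1$ unprimed vertices. Leave all other vertices and all functions unchanged. Do the same for $\mathbf v_{N-1}'$. Now $\mathbf o$ is interior to both simplices.

For small $\sigma$, the inequalities (15) and the positivity of $g_j,g_j'$ at the vertices persist. The two moved vertices also have positive $\mathbf p$-components.

*Step 4: the models.* For any $\epsilon>0$, define the affine map

$$\Phi(\mathbf p,\xi,\xi')=\Big(\sum_jp_j\mathbf z_j,\ \epsilon g_1,\dots,\epsilon g_N,\ \epsilon g_1',\dots,\epsilon g_N'\Big)\in\mathbb R^{L_0+2N}.$$

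Set $\mathbf s_i=\Phi(\mathbf v_i)$ and $\mathbf s_i'=\Phi(\mathbf v_i')$. On the first $L_0$ samples, each of these is a convex combination of the $\mathbf z_j$ and $\mathbf z_j'$. On the others it is positive. Thus (A1) holds, (15) gives (A2), and claim 2 follows.

Choose affinely independent points $\mathbf y_1,\dots,\mathbf y_N$ interior to both simplices, and let $\mathbf x_i=\Phi(\mathbf y_i)$. Let the $i$th rows of $\mathbf A$ and $\mathbf A'$ be the barycentric coordinates of $\mathbf y_i$ in the two simplices. These matrices are positive and invertible, with unit row sums. Since $\Phi$ is affine, both models produce the $\mathbf x_i$. This proves claim 1.

For claim 3, let $\phi$ and $\phi'$ be the affine functions with $\phi(\mathbf v_j)=b_j$ and $\phi'(\mathbf v_j')=b_j'$. The equation $\mathbf A\mathbf b=\mathbf A'\mathbf b'$ says that they agree at every $\mathbf y_i$, so $\phi=\phi'$. Write $\phi=\mathbf q^T\mathbf p+c_1\xi+c_2\xi'$. Then $\bar{\mathbf b}=\mathbf q+c_1\mathbf 1$ and $\bar{\mathbf b}'=\mathbf R\mathbf q+c_2\mathbf 1$, which gives the claim.

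Finally, the leakage of each model tends to $(N-1)w$ as $\zeta$ and $\sigma$ tend to zero, and $w$ may be taken arbitrarily close to $1/(N-1)$.

### G. Proof of the Lower Bounds in Theorem 3

In each case we exhibit finitely many models with identical observations. Given an estimator, $\mathcal R$ denotes its largest expected error over these models, which we may assume finite.

*1) Mixing matrix, $\kappa<N-1$.* Apply Proposition 2 with $\mathbf z_j=\mathbf e_j\in\mathbb R^{N-2}$ and

$$\mathbf R=\rho\mathbf I+\frac{1-\rho}{N-2}\mathbf 1\mathbf 1^T,\qquad0<\rho<1.$$

Write $\hat{\mathbf A}=\mathbf A\mathbf B=\mathbf A'\mathbf B'$. Let $\varepsilon_k$ and $\varepsilon_k'$ be the $\ell_1$ errors of column $k$ under the best permutations in the two models. Claim 3 gives

$$\operatorname{osc}(\bar{\mathbf b}_k')=\rho\operatorname{osc}(\bar{\mathbf b}_k)\le\rho\Vert\mathbf b_k\Vert_1\le\rho(1+\varepsilon_k).$$

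In the primed model, $N-2$ columns are matched to one of the first $N-2$ sources. For each of them, $\operatorname{osc}(\bar{\mathbf b}_k')\ge1-\varepsilon_k'$, and so $\varepsilon_k'+\rho\varepsilon_k\ge1-\rho$. Summing and taking expectations gives

$$(1+\rho)\mathcal R\ge(1-\rho)(1-2/N).$$

Letting $\rho\to0$ proves the bound.

For Remark 1, take instead $\mathbf R=(2\mathbf I+\mathbf J)/3$, where $\mathbf J$ is the cyclic shift. For a non-constant vector $\mathbf y$, let $\psi(\mathbf y)$ be the smallest oscillation obtained by deleting one entry, divided by $\operatorname{osc}(\mathbf y)$. This ratio is unchanged by non-zero scaling and by adding multiples of $\mathbf 1$.

If $\mathbf y$ is within $1/8$ of some $\mathbf e_j$ in $\ell_1$, then

$$\psi(\mathbf y)\le\frac17,\qquad\psi(\mathbf R\mathbf y)\ge\frac{1/3-1/8}{2/3+1/8}=\frac5{19}>\frac17.$$

At least $N-4$ columns are matched to one of the first $N-2$ sources in both models. By claim 3, each of them has error at least $1/8$ in one of the models, however it is rescaled. Hence $\mathcal R\ge(N-4)/(16N)$.

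*2) A family for $\kappa>N-1$.* Let $\delta=1-(N-1)/\kappa\in(0,1)$. Take $M=L=N$ and $\mathbf x_i=\mathbf e_i$. Model $0$ has $\mathbf s_i=\mathbf e_i$ and $\mathbf A=\mathbf I$.

For $a=1,\dots,N$, form $\mathbf S_a$ from $\mathbf I$ by replacing row $a$ with the row that has $\delta$ in position $a$ and $1/\kappa$ elsewhere. Model $a$ has the rows of $\mathbf S_a$ as sources, and mixing matrix $\mathbf S_a^{-1}$. All $N+1$ models satisfy (A1)–(A4) and have the same observations.

*3) Mixing matrix, $\kappa>N-1$.* The matrix $\mathbf B$ equals $\hat{\mathbf A}$ in model $0$ and $\mathbf S_1\hat{\mathbf A}$ in model $1$. The column maxima of $\mathbf S_1$ sum to $N-1+\delta$. By (3), every column permutation of $\mathbf S_1$ is therefore at distance at least $2(1-\delta)$ from every permutation matrix.

The column sums of $\mathbf S_1$ are at most $1+1/\kappa$, so the triangle inequality gives

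$$N\,d(\mathbf S_1\hat{\mathbf A})+(1+1/\kappa)\,N\,d(\hat{\mathbf A})\ge2(1-\delta)=\frac{2(N-1)}{\kappa}.$$

Hence $\mathcal R\ge2(N-1)/\big(N(2\kappa+1)\big)\ge1/(2\kappa+1)$.

*4) Sources, $\kappa>N-1$.* Let $\mathbf Y$ have the estimated sources as its rows. The matrix $\boldsymbol\Theta$ equals $\mathbf Y$ in model $0$ and $\mathbf Y\mathbf S_a^{-1}$ in model $a$. Since $\mathbf S_a\mathbf e_a=\delta\mathbf e_a$, column $a$ of the latter is $\mathbf Y\mathbf e_a/\delta$. Thus

$$N\,d(\mathbf Y\mathbf S_a^{-1})\ge\Vert\mathbf Y\mathbf e_a\Vert_1/\delta-1.$$

Also $\sum_a\Vert\mathbf Y\mathbf e_a\Vert_1=\lvert\mathbf Y\rvert\ge N-N\,d(\mathbf Y)$. Summing over $a$ and taking expectations gives $N\mathcal R\ge(1-\mathcal R)/\delta-1$. Therefore

$$\mathcal R\ge\frac{1-\delta}{1+N\delta}=\frac{N-1}{N-1+(N+1)\Delta}\ge\frac1{1+2\Delta}.$$

*5) Remaining cases.* Decreasing $\kappa$ enlarges the class of models, so both risks are non-increasing in $\kappa$. Letting $\kappa\downarrow N-1$ in 3) gives the lower bound in (8) at $\kappa=N-1$. Letting $\Delta\downarrow0$ in 4) gives $R_s\ge1$ for all $\kappa\le N-1$.

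## REFERENCES

[1] T.-H. Chan, W.-K. Ma, C.-Y. Chi, and Y. Wang, "A convex analysis framework for blind separation of non-negative sources," *IEEE Trans. Signal Process.*, vol. 56, no. 10, 2008.

[2] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization—provably," in *Proc. STOC*, 2012.

[3] V. Bittorf, B. Recht, C. Ré, and J. A. Tropp, "Factoring nonnegative matrices with linear programs," in *Proc. NIPS*, 2012.

[4] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, vol. 15, pp. 1249–1280, 2014.

[5] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, no. 4, 2014.

[6] G. Barbarino and N. Gillis, "On the robustness of the successive projection algorithm," arXiv:2411.16195, 2024.

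[7] X. Mao, P. Sarkar, and D. Chakrabarti, "Overlapping clustering models, and one (class) SVM to bind them all," in *Proc. NeurIPS*, 2018.

[8] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

[9] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[10] W. Ding, P. Ishwar, and V. Saligrama, "Most large topic models are approximately separable," in *Proc. Information Theory and Applications Workshop*, 2015.

[11] K. Matsumoto and G. Kimura, "Information storing yields a point-asymmetry of state space in general probabilistic theories," arXiv:1802.01162, 2018.

[12] R. Brandenberg, B. González Merino, and F. Grundbacher, "Tight stability estimates near the simplex and applications for the Banach–Mazur distance and Rogers–Shephard-type inequalities," arXiv:2607.27041, 2026.

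[13] E. Bakaev and A. Yehudayoff, "A simplex-based measure of symmetry," arXiv:2607.03815, 2026.
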